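\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Optimality conditions without viscosity for one-dimensional convex scalar conservation laws, with geometric parameter, and application to the Burgers equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Court, Kunisch and Pfeiffer derived optimality conditions for maximizing a terminal trace, at a free location, of the solution of a viscous system of conservation laws. They left open the vanishing viscosity limit and the treatment of shocks. We address both questions for scalar laws on the real line with uniformly convex flux, and controls acting on an interval under an $L^p$ constraint, $p>2$. If the terminal cost is coercive in the location, or independent of it, the inviscid problem has a solution and its value is the limit of the viscous values. Every inviscid optimum at which the terminal cost has a nonzero derivative in the state satisfies an optimality system, with no assumption on its shocks. When the optimal point is not an endpoint of the control interval, the system has Karush--Kuhn--Tucker form. If moreover the crest of the wave meets that interval, we obtain the conditions for the geometric parameter and show that the optimal point is a shock. For the Burgers equation starting from rest and controlled on the whole line, the problem of maximal height is solved explicitly, and its viscous values diverge when $p=2$.
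\end{abstract}

\noindent{\bf Keywords:} Nonlinear conservation laws, Optimality conditions, Vanishing viscosity, Shocks, Pointwise terminal cost.\\
\noindent{\bf AMS subject classifications (2020):} 49K20, 35L65, 49J45, 35F21.

\tableofcontents

\section{Introduction}

This article concerns the optimal control of the scalar equation
\begin{equation}\label{state}
u_t-\kappa u_{xx}+F(u)_x=\one_\omega\xi\quad\text{in }\R\times(0,T),\qquad u(\cdot,0)=u_0,
\end{equation}
where $\kappa\ge0$ and the control $\xi$ acts on an interval $\omega$. The state is observed at time $T$ at a single point $\eta$, the geometric parameter, which is optimized together with $\xi$. When $\kappa=0$ the state may jump at $\eta$, so we let the observed value $z$ range over the jump:
\begin{equation}\tag{$\mathcal P_\kappa$}
\left\{\begin{array}{l}
\displaystyle\max_{(\xi,\eta,z)}\ J(\xi,\eta,z):=\phi(\eta,z)-\frac\alpha2\|\xi\|_2^2,\\[6pt]
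\text{subject to \eqref{state},}\quad u(\eta+,T)\le z\le u(\eta-,T),\quad G(\xi):=\|\xi\|_p^p-c\le0 .
\end{array}\right.
\end{equation}

For $\kappa>0$ one has $z=u(\eta,T)$, and this is the type of problem introduced by Court, Kunisch and Pfeiffer~\cite{CKP}. Their main result, \cite[Theorem~2]{CKP}, is a Karush--Kuhn--Tucker system for viscous systems in bounded domains of any dimension. It requires $\kappa>0$, a horizon which is small depending on $\kappa$, and an observation set separated from $\omega$. Their computations are made with $\kappa=0$, and they leave the limit $\kappa\to0$ and the presence of shocks as open questions.

We remove the viscosity and the smallness of $T$, and allow $\eta\in\omega$, for scalar laws on the line with $F''\ge m>0$ and $p>2$. The results are the following.
\begin{itemize}
\item If $\phi$ is coercive in $\eta$, or independent of $\eta$, then $(\mathcal P_0)$ has a solution and its value is the limit of the viscous values (Theorem~\ref{th-limit}).
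\item Every solution of $(\mathcal P_0)$ with $\phi_z\ne0$ satisfies an optimality system (Theorem~\ref{th-main}, the main result). The system contains an equation for the crest of the wave which has no counterpart in~\cite{CKP}. It has Karush--Kuhn--Tucker form if $\eta\notin\partial\omega$. If in addition the crest meets $\omega$, it includes the conditions for the geometric parameter, and the state has a shock at $(\eta,T)$ (Corollary~\ref{cor-shock}).
\item For the Burgers equation with $u_0=0$, $\omega=\R$ and $\phi=z$, we find all the solutions of $(\mathcal P_0)$ (Theorem~\ref{th-burgers}). The same example shows that the exponent $p=2$, which is allowed in~\cite{CKP} in dimension one, has to be excluded (Proposition~\ref{prop-p2}).
\end{itemize}
Systems, in particular the shallow-water equations, and higher dimensions are not covered.

\paragraph{Link with the control of entropy solutions.}
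Maximum principles for systems with isolated shocks are due to Bressan and Marson~\cite{BM} and to Bressan and Shen~\cite{BS}; see~\cite{BU} for a recent sensitivity calculus. For scalar laws, Ulbrich~\cite{Ul} developed an adjoint calculus based on the reversible solutions of~\cite{BJ}. The vanishing viscosity limit for a tracking problem is studied in~\cite{CPZ}. These works concern costs which are integrals in space. Their differentiability results need a nondegenerate shock pattern at the final time, and Bressan and Nguyen~\cite{BN} showed that optimal solutions can violate such assumptions. In our problem the cost is evaluated at the shock, and the optimal control can be unbounded there. We do not differentiate the control-to-state mapping. We replace $z$ by a difference quotient of the primitive of $u$, vary the minimizing curves which represent this primitive, and pass to the limit with the help of balance laws for the adjoint state.

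\paragraph{Origin of the tools.}
Our one-sided estimate is a variant of Oleinik's inequality~\cite{Ol}. Related H\"older and semiconcavity estimates appear in~\cite{Da,CC}. The penalization centered at a given optimum is Barbu's device~\cite{Ba}, and minima are differentiated as in Danskin's theorem~\cite{Dan}. The deformation of the control in section~\ref{sec-pen} is a time-dependent version of the change of variables of~\cite{CKP}.

\paragraph{Plan.}
Section~\ref{sec-pb} presents the state equation, the inviscid limit and the characteristics. The optimality conditions are derived in section~\ref{sec-opt}, and the Burgers equation is treated in section~\ref{sec-burgers}. Section~\ref{sec-conc} lists what remains open. The Appendix contains the proofs concerning the state equation.

\paragraph{Notation.}
We set $\omega_T=\omega\times(0,T)$ and $p'=p/(p-1)$. The norm $\|\xi\|_p$ is taken in space and time, and $\|\xi(t)\|_p$ in space. A dot is a time derivative, a star is a Legendre transform, and $|E|$ is the Lebesgue measure of $E$.

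\section{The optimal control problem}\label{sec-pb}

\subsection{The state equation and its regularization}

Except in Proposition~\ref{prop-p2}, where $p=2$, we assume:
\begin{itemize}
\item[(H)] $T,\alpha,c>0$ and $2<p<\infty$; $\omega\subset\R$ is a nonempty open interval, possibly unbounded; $F\in C^3(\R)$ and $F''\ge m>0$; $u_0\in L^\infty(\R)$ has compact support; $\phi=\phi(x,z)\in C^1(\R^2)$.
\end{itemize}
Controls belong to $L^2(\omega_T)\cap L^p(\omega_T)$ and are extended by zero. The reflection
\begin{equation}\label{refl}
u\mapsto-u(-x,t),\qquad \xi\mapsto-\xi(-x,t),\qquad F\mapsto F(-\,\cdot)
\end{equation}
maps solutions to solutions and preserves (H).

A \emph{solution} of~\eqref{state} is a bounded function $u$ such that
\[
\iint\big(S(u)(\varphi_t+\kappa\varphi_{xx})+\Psi(u)\varphi_x+S'(u)\xi\varphi\big)+\int S(u_0)\varphi(\cdot,0)\ge0
\]
for all convex $S\in C^2(\R)$, with $\Psi'=S'F'$, and all $0\le\varphi\in C_c^\infty(\R\times[0,T))$. We use its representative which is weakly-$*$ continuous on $[0,T]$. For $\kappa>0$, Duhamel's formula shows that there is at most one solution and that it is continuous for $t>0$. For $\kappa=0$, uniqueness follows from Kruzhkov's estimate~\cite{Kr}: if $u,\tilde u$ are two solutions and $|F'|\le\varsigma$ on an interval containing their values, then
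\begin{equation}\label{kru}
\int_{|x-y|<h}|u-\tilde u|(x,t)\dd x\le\int_{|x-y|<h+\varsigma t}\Big(|u_0-\tilde u_0|+\int_0^t|\xi-\tilde\xi|\dd s\Big)\dd x .
\end{equation}
The next result is proved in Appendix~\ref{app-est}.

\begin{proposition}\label{prop-state}
Let $\kappa\ge0$, $\|u_0\|_\infty\le K_0$, and $\xi\in L^p(\R\times(0,T))$ with $G(\xi)\le1$.
\begin{itemize}
\item[(i)] Equation~\eqref{state} with right-hand side $\xi$ has a unique solution. For every $t\in(0,T]$,
\begin{equation}\label{holder}
|u|\le K,\qquad u(y,t)-u(x,t)\le\frac Ct\,(y-x)^\theta\ \text{ for a.e. }x<y,\qquad\theta=\frac{p-2}{2p-1},
\end{equation}
where $K$ and $C$ depend only on $m,p,T,c,K_0$. In particular the limits $u(x\pm,t)$ exist and $u(x+,t)\le u(x-,t)$.
\item[(ii)] Let $u_n$ be solutions for data as above, with $\kappa_n\to\kappa$, $u_{0,n}\to u_0$ in $L^1_{\rm loc}$, and $\xi_n\rightharpoonup\xi$ in $L^p$. If $t>0$ and $x_n\to x$, then
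\[
u(x+,t)\le\liminf u_n(x_n+,t)\le\limsup u_n(x_n-,t)\le u(x-,t).
\]
\end{itemize}
\end{proposition}

\subsection{Existence of optimal controls and inviscid limit}

Let $V_\kappa$ be the supremum in $(\mathcal P_\kappa)$. We call $\phi$ \emph{coercive} if $\phi(x,z)\to-\infty$ as $|x|\to\infty$, locally uniformly in $z$.

\begin{theorem}\label{th-limit}
Assume (H), and that $\phi$ is coercive or independent of $x$. Then $(\mathcal P_0)$ has a solution and $V_\kappa\to V_0$ as $\kappa\to0$. If $\kappa_n\to0$, every sequence of solutions of $(\mathcal P_{\kappa_n})$ with bounded $\eta_n$ has a subsequence converging in $L^2(\omega_T)\times\R^2$ to a solution of $(\mathcal P_0)$. In the coercive case every $(\mathcal P_\kappa)$ has a solution, and the optimal points are bounded uniformly in $\kappa$.
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $(\xi,\eta,z)$ be admissible for $(\mathcal P_0)$, and let $u_\kappa$ be the viscous state for the same control. Take continuity points $x^-<\eta<x^+$ of $u(\cdot,T)$ close to $\eta$. By Proposition~\ref{prop-state}, $u_\kappa(x^\pm,T)\to u(x^\pm,T)$, and these values are close to $u(\eta\pm,T)$. The intermediate value theorem gives points $\eta_\kappa\to\eta$ with $u_\kappa(\eta_\kappa,T)\to z$. Hence $\liminf V_\kappa\ge V_0$.

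\emph{Step 2.} Let $(\xi_n,\eta_n,z_n)$ be admissible for $\kappa_n\to\kappa$, with $J$ bounded below and $\eta_n$ bounded. Along a subsequence, $\xi_n\rightharpoonup\xi$ in $L^2$ and $L^p$, and $(\eta_n,z_n)\to(\eta,z)$. The limit is admissible for $(\mathcal P_\kappa)$ by Proposition~\ref{prop-state}, and
\[
\limsup J(\xi_n,\eta_n,z_n)\le J(\xi,\eta,z).
\]
If the costs converge to $J(\xi,\eta,z)$, then $\|\xi_n\|_2\to\|\xi\|_2$ and the convergence is strong in $L^2$. When $\phi$ is coercive, the bound $|z_n|\le K$ forces $\eta_n$ to be bounded, and all the assertions follow.

\emph{Step 3.} It remains to consider $\phi=\phi(z)$, $\kappa_n\to0$ and $\eta_n\to\pm\infty$. Translating by $-\eta_n$ and arguing as in Step~2, we obtain a limit $(\xi,0,z)$ for the zero initial datum. Here $\xi=0$ unless $\omega$ is unbounded in the direction of $\eta_n$. By~\eqref{kru}, the state near $(0,T)$ depends only on the data in a bounded interval. Cut off $\xi$ outside this interval and translate it by $\eta_n$, for one large $n$. This gives an admissible triple for $(\mathcal P_0)$ whose cost is at least $\limsup J(\xi_n,\eta_n,z_n)$.
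\end{proof}

\subsection{Characteristics}

From now on $\kappa=0$ and $G(\xi)\le1$. After modifying $F$ outside $[-K,K]$ we may assume that $F''$ is bounded, and still at least $m$. Put $L=F^*$ and
\[
A_t(\gamma)=\int_0^{\gamma(0)}u_0\dd y+\int_0^t\Big(L(\dot\gamma)+\int_0^{\gamma(s)}\xi(y,s)\dd y\Big)\dd s,\qquad
U(x,t)=\min_{\gamma\in H^1(0,t),\ \gamma(t)=x}A_t(\gamma).
\]
The minimizers for $U(x,T)$ are called \emph{characteristics}, and their set is denoted by $\M(x)$. We write $A=A_T$ and $u_\gamma=L'(\dot\gamma)$, so that $\dot\gamma=F'(u_\gamma)$. The following lemma is proved in Appendix~\ref{app-char}.

\begin{lemma}\label{lem-char}
The minimum is attained and $U_x=u$. Moreover:
\begin{itemize}
\item[(a)] The functions $u_\gamma$ are bounded in $C^\beta([0,T])$, $\beta=\frac{p-2}{p+1}$, uniformly over all characteristics and controls. For $\gamma\in\M(x)$ we have $u(\gamma(t)\pm,t)=u_\gamma(t)$ if $0<t<T$, and $u(x+,T)\le u_\gamma(T)\le u(x-,T)$. If $\xi_n\to\xi$ in $L^p$ and $x_n\to x$, any corresponding sequence of characteristics is precompact in $C^1$, with cluster points in $\M(x)$.
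\item[(b)] If $\gamma_i\in\M(x_i)$ and $x_1\le x_2$, then $\min(\gamma_1,\gamma_2)\in\M(x_1)$ and $\max(\gamma_1,\gamma_2)\in\M(x_2)$. Each $\M(x)$ has a least and a greatest element.
\item[(c)] Suppose that, on a time interval, $\xi$ is bounded near a characteristic $\gamma$ and has one-sided limits in $x$ at $\gamma(t)$. Then $u_\gamma$ is Lipschitz there, and $\xi(\gamma-,t)\le\dot u_\gamma\le\xi(\gamma+,t)$ a.e. In particular, characteristics are straight outside $\overline\omega$. Wherever $u_\gamma$ is Lipschitz, $\dot u_\gamma=0$ a.e. on $\{\gamma\notin\omega\}$.
\item[(d)] Let $(b_r^n)_r$, $n\ge1$, be families of curves in a compact subset of $C^1([0,T])$, each nonincreasing in the real parameter $r$. Then one subsequence converges in $C^1$ for every $r$.
\end{itemize}
\end{lemma}

\section{Optimality conditions}\label{sec-opt}

Fix a solution $(\bar\xi,\bar\eta,\bar z)$ of $(\mathcal P_0)$, with state $\bar u$. The symbols $\phi_x,\phi_z$ stand for the derivatives of $\phi$ at $(\bar\eta,\bar z)$. We assume $\phi_z>0$; the case $\phi_z<0$ reduces to this one by~\eqref{refl}. Optimality with respect to $z$ gives $\bar z=\bar u(\bar\eta-,T)$.

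\subsection{The adjoint state}

Formally, the adjoint state is constant along characteristics and concentrates at $\bar\eta$ at time $T$. We therefore describe it by its level lines.

\begin{definition}\label{def-adj}
An \emph{adjoint state} consists of a curve $\gamma\in\M(\bar\eta)$ with $u_\gamma(T)=\bar z$, called the \emph{crest}, and of a family $(b_r)_{r>0}$ in $\M(\bar\eta)$, nonincreasing in $r$, with $b_r\ge\gamma$. We set
\[
q(x,t)=\big|\{r>0:\gamma(t)<x<b_r(t)\}\big|,\qquad t_0=\sup\{t:\gamma(t)\in\omega\},
\]
with $t_0=0$ if the crest does not meet $\omega$. When the integrals exist, the mass, the momentum and the energy of the adjoint state are
\begin{gather*}
M(t)=\int_0^\infty(b_r-\gamma)\dd r=\int q\dd x,\qquad P(t)=\int_0^\infty(u_{b_r}-u_\gamma)\dd r,\\
H(t)=\int_0^\infty\big(F(u_{b_r})-F(u_\gamma)\big)\dd r-\int_\omega\ell^*(q)\dd x,
\end{gather*}
where $\ell$ is the function specified in Theorem~\ref{th-main}.
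\end{definition}

On a time interval where $q$ is bounded, $q_x=\int(\delta_\gamma-\delta_{b_r})\dd r$ and $q_t=\int(\dot b_r\delta_{b_r}-\dot\gamma\delta_\gamma)\dd r$. By Lemma~\ref{lem-char}(a), the adjoint equation
\[
q_t+F'(\bar u)q_x=0
\]
then holds as an equality of measures. Also $P=-\int\bar u\dd q_x$ is a weak form of $\int q\bar u_x\dd x$. For a smooth state, stationarity in $\eta$ would read $\phi_z\bar u_x(\bar\eta,T)=-\phi_x$, that is, $P(T)=-\phi_x$.

\subsection{Optimality conditions for a penalized problem}\label{sec-pen}

Choose $e_j\in C_c^\infty(\omega_T)$, $j\ge1$, with dense span in $L^2(\omega_T)$ and $\|e_j\|_2+\|e_j\|_{C^1}\le1$. For $\eps>0$ define
\begin{gather*}
\tilde\phi(x,z)=\phi(x,z)-(x-\bar\eta)^2-(z-\bar z)^2,\qquad N(\xi)=\sum_j2^{-j}\langle\xi-\bar\xi,e_j\rangle^2,\\
\pi_\eps(s)=\eps^{-1}s_+^2+\big(s-G(\bar\xi)\big)_+^2 .
\end{gather*}
Under the constraints $G(\xi)\le1$ and $|\eta-\bar\eta|\le1$, we maximize
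\[
\tilde\phi\Big(\eta,\frac{U(\eta+\eps,T)-U(\eta,T)}\eps\Big)-\frac\alpha2\|\xi\|_2^2-\pi_\eps(G(\xi))-N(\xi).
\]
By Proposition~\ref{prop-state}(ii), the difference quotient is sequentially weakly continuous in $(\xi,\eta)$. Hence there is a maximizer $(\xi_\eps,\eta_\eps)$. We denote its difference quotient by $z_\eps$.

\begin{lemma}\label{lem-pen}
As $\eps\to0$, we have $(\eta_\eps,z_\eps)\to(\bar\eta,\bar z)$, $N(\xi_\eps)\to0$, and $\xi_\eps\to\bar\xi$ strongly in $L^p$.
\end{lemma}

\begin{proof}
Testing with $(\bar\xi,\bar\eta-\eps)$ shows that the maximum is at least $V_0-o(1)$. So $\xi_\eps$ is bounded in $L^2$ and $G(\xi_\eps)_+\to0$. By Proposition~\ref{prop-state}(ii), every weak cluster point of $(\xi_\eps,\eta_\eps,z_\eps)$ is admissible for $(\mathcal P_0)$. Thus $\limsup J(\xi_\eps,\eta_\eps,z_\eps)\le V_0$, and all the penalty terms tend to zero. In particular $\xi_\eps\rightharpoonup\bar\xi$ and $\limsup\|\xi_\eps\|_p\le\|\bar\xi\|_p$, which gives strong convergence.
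\end{proof}

For small $\eps$ both constraints are therefore inactive. We introduce
\begin{gather*}
\mu_\eps=\frac1{1+\pi_\eps'(G(\xi_\eps))},\qquad\lambda_\eps=1-\mu_\eps,\qquad
\ell_\eps(s)=\mu_\eps\frac\alpha2s^2+\lambda_\eps|s|^p,\qquad g_\eps=(\ell_\eps')^{-1},\\
R=\frac{\mu_\eps\tilde\phi_z(\eta_\eps,z_\eps)}\eps>0,\qquad
\rho=2\mu_\eps\sum_j2^{-j}\langle\xi_\eps-\bar\xi,e_j\rangle e_j,\qquad
f(r,x,t)=\one_\omega(x)\,g_\eps\big(r-\rho(x,t)\big).
\end{gather*}
The function $g_\eps$ is of class $C^1$. The function $\rho$ vanishes outside $\omega_T$ and tends to $0$ in $C^1(\R^2)$.

\begin{proposition}\label{prop-pen}
For small $\eps$, the control $\xi_\eps$ has characteristics $a\in\M(\eta_\eps)$ and $a_r\in\M(\eta_\eps+\eps)$, $0<r<R$, with $a_r\ge a$ and $a_r$ nonincreasing in $r$, such that the following holds. Set $a_r=a$ for $r\ge R$, and
\[
q_\eps(x,t)=|\{r:a(t)<x<a_r(t)\}|,\qquad Q_\eps(t)=|\{r:a_r(t)>a(t)\}|.
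\]
Then $Q_\eps$ is nondecreasing, and $a_r=a$ on $[0,t]$ if $r>Q_\eps(t)$. The functions $u_a,u_{a_r}$ are Lipschitz, uniformly in $r$, and
\begin{gather}
\ell_\eps'(\xi_\eps)+\rho=q_\eps\quad\text{a.e. in }\omega_T,\label{e-grad}\\
\dot u_{a_r}=f(r,a_r,t)\ \text{ a.e. on }\{Q_\eps>r\},\qquad
\dot u_a=\int_0^1f(\vartheta Q_\eps,a,t)\dd\vartheta\ \text{ a.e.}\label{e-ode}
\end{gather}
If $\bar\eta\notin\partial\omega$, then also
\begin{equation}\label{e-eta}
\int_0^R\big(u_{a_r}(T)-u_a(T)\big)\dd r=-\mu_\eps\tilde\phi_x(\eta_\eps,z_\eps).
\end{equation}
\end{proposition}

\begin{proof}
We drop the index $\eps$.

\emph{Step 1: change of variables.} Let $\zeta\in C_c^\infty(\omega_T)$, and let $\psi\in C_c^\infty((\R\setminus\partial\omega)\times(0,T])$ satisfy $\psi(\eta,T)=\psi(\eta+\eps,T)$. For small $s>0$, the map $X_s(x,t)=x+s\psi(x,t)$ is a diffeomorphism in $x$ which preserves $\omega$. Define
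\[
\xi^s(X_s(x,t),t)=\frac{\xi+s\zeta}{1+s\psi_x}(x,t),\qquad\eta^s=X_s(\eta,T).
\]
Then $\xi^s\to\xi$ in $L^p$. The action of the curve $X_s(\gamma(t),t)$ for the control $\xi^s$ equals $k_s+A(\gamma)+sA'(\gamma)+O(s^2)$, uniformly on bounded subsets of $C^1$. Here $k_s$ does not depend on $\gamma$, and
\[
A'(\gamma)=\int_0^T\Big(L'(\dot\gamma)\frac{\mathrm d}{\mathrm dt}\psi(\gamma,t)+\int_0^{\gamma(t)}\zeta\dd y\Big)\dd t .
\]
Fix any $a\in\M(\eta)$. For the value at $\eta^s$ we use the deformation of $a$ as a competitor. For the value at $\eta^s+\eps$ we pull back a minimizer by $X_s$, and note that these curves cluster in $\M(\eta+\eps)$ by Lemma~\ref{lem-char}(a). This gives
\begin{align*}
U^s(\eta^s,T)&\le k_s+U(\eta,T)+sA'(a)+o(s),\\
U^s(\eta^s+\eps,T)&\ge k_s+U(\eta+\eps,T)+s\min_{\M(\eta+\eps)}A'+o(s).
\end{align*}
Since $\tilde\phi_z>0$, optimality of $(\xi,\eta)$ implies that the function
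\[
\Phi(b)=\mu\tilde\phi_x\psi(\eta,T)+R\big(A'(b)-A'(a)\big)-\iint\Big((\ell'(\xi)+\rho)\zeta-\ell^*(\ell'(\xi))\psi_x+\xi\rho_x\psi\Big)
\]
has a nonpositive minimum on the compact set $\M(\eta+\eps)$. As $(\zeta,\psi)$ varies, the functions $\Phi$ form a linear subspace of $C(\M(\eta+\eps))$ which misses the open cone of positive functions. By the Hahn--Banach theorem there is a probability measure $\nu$ on $\M(\eta+\eps)$ such that
\begin{equation}\label{HB}
\int\Phi\dd\nu=0\quad\text{for all }(\zeta,\psi).
\end{equation}
Taking $\psi=0$, we find
\begin{equation}\label{grad0}
\ell'(\xi)+\rho=R\big(\nu\{b(t)>x\}-\one_{\{a(t)>x\}}\big)\quad\text{a.e. in }\omega_T .
\end{equation}

\emph{Step 2: ordering the curves.} First let $a$ be the least element of $\M(\eta)$. Every $b\in\M(\eta+\eps)$ then satisfies $b\ge a$, by Lemma~\ref{lem-char}(b). So the left-hand side of~\eqref{grad0}, which does not depend on $a$, is nonnegative.

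From now on let $a$ be the greatest element of $\M(\eta)$, with its own measure $\nu$. By~\eqref{grad0} and Fubini's theorem, for $\nu$-a.e.\ $b$ the open set $\{b(t)<x<a(t)\}\cap\omega_T$ is null, hence empty. We replace each $b$ by $\max(a,b)\in\M(\eta+\eps)$. This preserves~\eqref{grad0}. It also preserves~\eqref{HB} when $\psi$ is supported in $\omega_T$ or sufficiently near $t=T$, and we use no other $\psi$.

By Lemma~\ref{lem-char}(a), the integrand of $A'(b)$ is a function of $(b(t),t)$. Thus~\eqref{HB} depends only on the laws of $b(t)$ under $\nu$. Approximate $\nu$ by uniform measures on finite lists of curves, sort each list pointwise by Lemma~\ref{lem-char}(b), and pass to the limit by Lemma~\ref{lem-char}(d). We obtain a nonincreasing family $a_r\ge a$ in $\M(\eta+\eps)$ such that $R^{-1}\int_0^R\delta_{a_r}\dd r$ has the same laws at each time as $\nu$. Now~\eqref{grad0} is~\eqref{e-grad}.

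If $a_r(t)=a(t)$, the curve which follows $a_r$ up to time $t$ and $a$ afterwards belongs to $\M(\eta)$. Since $a$ is the greatest element, $a_r=a$ on $[0,t]$. This proves the assertions on $Q$.

\emph{Step 3: the equations of the curves.} By~\eqref{e-grad}, the control $\xi=\one_\omega\,g(q-\rho)$ is bounded and has one-sided limits in $x$, so Lemma~\ref{lem-char}(c) applies. If $r<Q(t)$, then $q(a_r-,t)\ge r\ge q(a_r+,t)$. When $a_r(t)\in\omega$ this gives $\xi(a_r-,t)\ge f(r,a_r,t)\ge\xi(a_r+,t)$. Together with Lemma~\ref{lem-char}(c), it yields the first equation in~\eqref{e-ode}.

Take $\zeta=0$ and $\psi$ supported in $\omega_T$ in~\eqref{HB}, and integrate by parts in time. For a.e.\ $t$ we obtain the following identity of measures on $\omega$:
\[
\int_0^{Q}\big(\dot u_{a_r}\delta_{a_r}-\dot u_a\delta_a\big)\dd r=-\partial_x\,\ell^*(q-\rho)-\xi\rho_x .
\]
At $a(t)$ the function $q$ jumps from $0$ to $Q$. If $a(t)\in\omega$, comparing the atoms at this point gives
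\[
Q\,\dot u_a=\ell^*(Q-\rho)-\ell^*(-\rho)=\int_0^Qg(r-\rho)\dd r .
\]
This is the second equation in~\eqref{e-ode} when $Q>0$ and $a\in\omega$. In the other cases that equation follows from Lemma~\ref{lem-char}(c).

Finally let $\bar\eta\notin\partial\omega$. Take $\zeta=0$ and $\psi=\psi_0(x)\chi(t)$, where $\psi_0=1$ near $\bar\eta$ and $\chi$ increases from $0$ to $1$ on $[T-\tau,T]$. Letting $\tau\to0$ in~\eqref{HB} gives~\eqref{e-eta}.
\end{proof}

\subsection{Optimality conditions without viscosity}

\begin{theorem}\label{th-main}
Assume (H), and let $(\bar\xi,\bar\eta,\bar z)$ be a solution of $(\mathcal P_0)$ with $\phi_z>0$. There exist an adjoint state, multipliers $\mu,\lambda\ge0$, not both zero, and a nondecreasing function $Q:[0,T]\to[0,\infty]$, finite on $[0,t_0)$, with the following properties. Put $\ell(s)=\mu\frac\alpha2s^2+\lambda|s|^p$ and $g=(\ell')^{-1}$.
\begin{itemize}
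\item[(i)] We have
\[
-\mu\alpha\bar\xi+q-\lambda p|\bar\xi|^{p-2}\bar\xi=0\ \text{ a.e. in }\omega_T,\qquad\lambda G(\bar\xi)=0 .
\]
\item[(ii)] On $\{Q<r\}$ we have $b_r=\gamma$. On $\{Q>r\}$ the function $u_{b_r}$ is Lipschitz and $\dot u_{b_r}=\one_\omega(b_r)g(r)$ a.e. On $[0,t_0)$ the function $u_\gamma$ is locally Lipschitz, and for a.e.\ $t$ with $\gamma(t)\in\omega$,
\begin{equation}\label{crest}
Q(t)=q(\gamma(t)+,t),\qquad\dot u_\gamma(t)=\frac{\ell^*(Q(t))}{Q(t)},
\end{equation}
the quotient being $0$ if $Q(t)=0$.
\end{itemize}
If $\bar\eta\notin\partial\omega$, one can take $\mu=1$, and the following conditions hold as well.
\begin{itemize}
\item[(iii)] If $\bar\eta\in\omega$, then $\lambda>0$, $q(\cdot,t)\to\phi_z\,\delta_{\bar\eta}$ weakly as measures when $t\to T$, and $P(t)=-\phi_x$ for all $t<T$ close to $T$.
\item[(iv)] If $\bar\eta\notin\overline\omega$ and $t_0>0$, then, with $k=\dfrac{\phi_z}{F''(\bar z)(T-t_0)}$,
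\[
P(T)+k=-\phi_x,\qquad H(t)=H(T)+F'(\bar z)\,k\quad\text{for }0<t<t_0 .
\]
\end{itemize}
\end{theorem}

Condition (i) is the analogue of the first and third lines of the system in~\cite[Theorem~2]{CKP}. Conditions (iii) and (iv) replace its second line and the terminal condition for its adjoint state. The \emph{crest equation}~\eqref{crest} is an additional condition. The control jumps from $0$ to $g(Q)$ across the crest, and~\eqref{crest} determines which intermediate value acts on it.

\begin{proof}
\emph{Step 1: proof of (i) and (ii).} We use Lemmas~\ref{lem-char} and~\ref{lem-pen} and Helly's theorem. Along a sequence $\eps\to0$,
\[
(\mu_\eps,\lambda_\eps)\to(\mu,\lambda),\qquad a\to\gamma,\quad a_r\to b_r\ \text{ in }C^1\text{ for all }r,\qquad Q_\eps\to Q\ \text{ pointwise}.
\]
Here $\mu+\lambda=1$, and the limit curves belong to $\M(\bar\eta)$. Moreover $g_\eps\to g$ locally uniformly, and $g_\eps(r)\to\infty$ as $r\to\infty$, uniformly in $\eps$. By~\eqref{holder} and Lemma~\ref{lem-char}(a), $z_\eps\le u_a(T)+C\eps^\theta$. Hence $\bar z\le u_\gamma(T)\le\bar u(\bar\eta-,T)=\bar z$, and we have an adjoint state.

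For each $n$, the function $\min(q_\eps,n)=\int_0^n\one_{\{a<x<a_r\}}\dd r$ tends to $\min(q,n)$ in $L^1$. Passing to a.e.\ limits in~\eqref{e-grad} gives the first equation of (i). If $G(\bar\xi)<0$, then $\pi_\eps'(G(\xi_\eps))\to0$ by Lemma~\ref{lem-pen}, and so $\lambda=0$.

Suppose that $Q(t)=\infty$ for some $t<t_0$. On a later time interval where $\gamma\in\omega$, equation~\eqref{e-ode} gives $\dot u_a\to\infty$ uniformly, which contradicts $|u_a|\le K$. So $Q$ is finite on $[0,t_0)$. The Lipschitz bounds and the differential equations in (ii) now follow from~\eqref{e-ode}, by bounded convergence where the limit curve is in $\omega$, and by Lemma~\ref{lem-char}(c) elsewhere. Here we use $\int_0^1g(\vartheta Q)\dd\vartheta=\ell^*(Q)/Q$.

Proposition~\ref{prop-pen} gives $b_r=\gamma$ on $\{Q<r\}$, so $q\le Q$. Let $t\in(0,T)$ be a continuity point of $Q$ with $\gamma(t)\in\omega$, and suppose that $b_r(t)=\gamma(t)$ for some $r<Q(t)$. For $r<r'<Q(t)$, the curves $b_r$ and $b_{r'}$ have the same position and velocity at time $t$. Since $g(r)<g(r')$, we get $b_r<b_{r'}$ just after $t$, a contradiction. Thus $q(\gamma(t)+,t)=Q(t)$.

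\emph{Step 2: if $\bar\eta\notin\partial\omega$ and $u_{b_r}(T)=\bar z$ for a.e.\ $r$, then $b_r=\gamma$ for all $r$.} The curves are ordered and have a common endpoint, so $u_{b_r}(T)$ is nondecreasing in $r$ and at most $\bar z$. The hypothesis therefore holds for all $r$.

If $\bar\eta\notin\overline\omega$, then $b_r$ and $\gamma$ are the same segment on $[t_0,T]$. This settles the case $t_0=0$. If $t_0>0$, the segment joins $\partial\omega$ to $\bar\eta$, and so $F'(\bar z)\ne0$. In this case, as well as when $\bar\eta\in\omega$, the curves $b_r$ and $\gamma$ are tangent at time $t_0$ and lie in $\omega$ just before.

Suppose that $Q(t_1)>0$ for some $t_1<t_0$. Choose $r<Q(t_1)$ with $g(r)<\ell^*(Q(t_1))/Q(t_1)$. By (ii), $u_{b_r}-u_\gamma$ decreases strictly to $0$ as $t\uparrow t_0$. Then $b_r-\gamma$ increases strictly to $0$, which contradicts $b_r\ge\gamma$. So $Q=0$ on $[0,t_0)$, and the claim follows.

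\emph{Step 3: balance laws.} Define $M_\eps$ and $P_\eps$ as in Definition~\ref{def-adj}, with $a,a_r$ in place of $\gamma,b_r$, and put
\[
H_\eps=\int_0^\infty\Big(F(u_{a_r})-F(u_a)-\int_a^{a_r}f(r,x,t)\dd x\Big)\dd r .
\]
For $0<t<t_0$ only a bounded range of $r$ contributes, so $M_\eps,P_\eps,H_\eps$ converge to $M,P,H$ at time $t$.

Write $f=\one_\omega g_\eps(r)+\tilde f$, where $\tilde f=g_\eps(r-\rho)-g_\eps(r)$ is of class $C^1$. All the curves stay in a fixed bounded set. Integrating first in $r$, we get
\begin{equation}\label{err}
\int_0^T\!\!\int_0^\infty\!\!\int_a^{a_r}|\nabla_{x,t}\tilde f|\dd x\dd r\dd t=\iint_{\omega_T\cap\{q_\eps>0\}}|\nabla\rho|\,\big(\xi_\eps-g_\eps(-\rho)\big)\longrightarrow0 .
\end{equation}
By~\eqref{e-ode}, for a.e.\ $t$,
\begin{equation}\label{bal}
\dot P_\eps=\int_0^\infty\big(f(r,a_r,t)-f(r,a,t)\big)\dd r,\qquad
\dot H_\eps=-\int_0^\infty\!\!\int_a^{a_r}\tilde f_t\dd x\dd r .
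\end{equation}
In the second identity the terms $\dot a_rf(r,a_r,t)-\dot af(r,a,t)$ cancel after integration in $r$. The chain rule is valid because a curve has zero velocity at almost every time that it spends on $\partial\omega$. In particular, the oscillation of $H_\eps$ on $[0,T]$ tends to zero.

\emph{Step 4: the terminal conditions when $\bar\eta\in\omega$.} Choose $t_1\in(0,T)$ such that, for small $\eps$, all the curves stay in a compact subinterval of $\omega$ on $[t_1,T]$. By~\eqref{e-eta}, \eqref{err} and~\eqref{bal}, $P_\eps\to-\mu\phi_x$ uniformly on $[t_1,T]$. Hence $P=-\mu\phi_x$ on $[t_1,T)$. Since $H_\eps(t_1)$ converges, $H_\eps$ is bounded uniformly in $\eps$ and $t$. By uniform convexity and~\eqref{e-grad},
\[
\frac m2\int_0^\infty(u_{a_r}-u_a)^2\dd r\le H_\eps-F'(u_a)P_\eps+\int_{\{q_\eps>0\}}\ell_\eps^*(\ell_\eps'(\xi_\eps))\dd x\le C\big(1+\|\xi_\eps(t)\|_p^p\big).
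\]
Taylor's formula gives
\[
\dot M_\eps=\int_0^\infty\big(F'(u_{a_r})-F'(u_a)\big)\dd r=F''(u_a)P_\eps+O\Big(\int_0^\infty(u_{a_r}-u_a)^2\dd r\Big).
\]
We have $M_\eps(T)=\eps R\to\mu\phi_z$, and $\xi_\eps\to\bar\xi$ strongly in $L^p$. Therefore
\begin{equation}\label{mass}
|M(t)-\mu\phi_z|\le C\int_t^T\big(1+\|\bar\xi(s)\|_p^p\big)\dd s,\qquad t_1\le t<T .
\end{equation}
The support of $q(\cdot,t)\ge0$ shrinks to $\bar\eta$, so $q(\cdot,t)\to\mu\phi_z\delta_{\bar\eta}$.

Suppose that $\lambda=0$, so that $\mu=1$. Then $\dot u_\gamma=Q/(2\alpha)$ on $(t_1,T)$. So $Q$ is integrable and nondecreasing, and $M(t)\le C(T-t)Q(t)\to0$. This contradicts~\eqref{mass}. Hence $\lambda>0$.

\emph{Step 5: $\mu>0$ when $\bar\eta\in\omega$.} Suppose that $\mu=0$. Then $\ell(s)=|s|^p$, and (i) gives $q\not\equiv0$. If $Q$ were bounded on $[0,T)$, letting $t\to T$ in $P(t)=0$ would contradict Step~2. So $Q(t)\to\infty$ as $t\uparrow T$. Put
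\[
\tau=T-t,\qquad\sigma=g(Q),\qquad\Sigma(t)=\int_t^T(T-s)\sigma(s)\dd s .
\]
By~\eqref{crest}, $\dot u_\gamma=\sigma/p'$ on $(t_1,T)$, and so $\sigma$ is integrable. We derive two incompatible bounds for $\Sigma$.

By (i), $\|\bar\xi(t)\|_p^p\le\sigma(t)M(t)$. Hence~\eqref{mass} and Gronwall's lemma give $M(t)\le C\tau$. Let $r<r'<Q(t)$ and $t'=T-\tau/2$. On $[t,T]$ the function $u_{b_r}-u_{b_{r'}}$ is affine, with slope $g(r)-g(r')<0$. We integrate $\dot b_r-\dot b_{r'}$ over $[t,t']$ if this function is nonnegative at $t'$, and over $[t',T]$ otherwise. Since $b_r\ge b_{r'}\ge\gamma$, both cases give
\[
(b_r-\gamma)(t')\ge(b_r-b_{r'})(t')\ge\frac m8\tau^2\big(g(r')-g(r)\big).
\]
Let $r'\uparrow Q(t)$ and integrate in $r$, using $\int_0^Q(\sigma-g(r))\dd r=\sigma^p$. We get $\frac m8\tau^2\sigma(t)^p\le M(t')\le C\tau$. Thus
\begin{equation}\label{upper}
\Sigma(t)\le C\tau^{2-1/p}.
\end{equation}

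Now fix $\varkappa$ with $2/p'<\varkappa<2-1/p$. For all large $r$ outside a countable set there is a time $s_r<T$ such that $Q<r$ before $s_r$ and $Q>r$ after it. Moreover $s_r\to T$ as $r\to\infty$. The curves $b_r$ and $\gamma$ are tangent at $s_r$ and meet at $T$, so
\[
0=\int_{s_r}^T(T-s)(\ddot b_r-\ddot\gamma)\dd s=\int_{s_r}^T(T-s)\Big(F''(u_{b_r})g(r)-F''(u_\gamma)\frac\sigma{p'}\Big)\dd s .
\]
By the H\"older bound of Lemma~\ref{lem-char}(a), $u_{b_r}$ and $u_\gamma$ tend to $\bar z$ uniformly on $[s_r,T]$ as $r\to\infty$. Hence $g(r)\le\varkappa\,\Sigma(s_r)/(T-s_r)^2$ for large $r$. The quotient $\Sigma(t)/\tau^2=\int_0^1\vartheta\,\sigma(T-\vartheta\tau)\dd\vartheta$ is nondecreasing in $t$, and $s_r\le t$ if $r<Q(t)$. Letting $r\uparrow Q(t)$, we obtain for $t$ near $T$
\[
-\dot\Sigma=\tau\sigma\le\varkappa\,\Sigma/\tau .
\]
So $\Sigma\,\tau^{-\varkappa}$ is positive and nondecreasing near $T$, which contradicts~\eqref{upper}.

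\emph{Step 6: $\mu>0$ when $\bar\eta\notin\overline\omega$.} All the curves are straight on an interval $[T-\delta,T]$ independent of $\eps$ and $r$. Since $a_r\ge a$ and $a_r(T)-a(T)=\eps$ for $r<R$, we have $u_{a_r}(T)-u_a(T)\le\eps/(m\delta)$. With~\eqref{e-eta} and $\eps R\le C\mu_\eps$, this gives
\begin{equation}\label{L1}
\int_0^\infty|u_{a_r}(T)-u_a(T)|\dd r\le C\mu_\eps .
\end{equation}
By Fatou's lemma, $\int_0^\infty|u_{b_r}(T)-\bar z|\dd r\le C\mu$. In particular $P(T)$ and $H(T)$ exist. If $\mu=0$, Step~2 gives $q=0$ and $\bar\xi=0$, whereas $\lambda=1$ forces $\|\bar\xi\|_p^p=c$. So $\mu>0$.

\emph{Step 7: the terminal conditions when $\bar\eta\notin\overline\omega$ and $t_0>0$.} The crest leaves $\omega$ at $x_0=\gamma(t_0)$ with velocity $F'(\bar z)\ne0$. As $\eps\to0$ and $r\to\infty$ jointly, every cluster point of $a_r$ is a characteristic which equals $\gamma$ on $[0,t_0]$, because $Q$ is finite before $t_0$. It is straight afterwards, so it equals $\gamma$. Thus
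\begin{equation}\label{thin}
a_r\to\gamma\ \text{ in }C^1\quad\text{as }(\eps,r)\to(0,\infty).
\end{equation}
Fix $t_1<t_0$ close to $t_0$, and then a large $n_0>Q(t_1)$. For small $\eps$ and $r\ge n_0$, the curves $a$ and $a_r$ cross $x_0$ exactly once in $[t_1,T]$, at times $t_a$ and $t_r$. On this interval they are in $\omega$ before the crossing and are straight after it.

The function $\int_{n_0}^\infty(u_{a_r}-u_a)\dd r$ vanishes at $t_1$ and as long as $Q_\eps\le n_0$. At $T$ it is bounded by~\eqref{L1}. On the interval $\{Q_\eps>n_0\}$, its derivative is, by~\eqref{e-ode},
\[
\int_{n_0}^\infty\big(f(r,a_r,t)-f(r,a,t)\big)\dd r+n_0\dot u_a-\int_0^{n_0}f(r,a,t)\dd r .
\]
The last two terms have bounded time integrals. By~\eqref{err}, the time integral of the first is $\int_{n_0}^\infty g_\eps(r)(t_r-t_a)\dd r+o(1)$. The sign of $t_r-t_a$ does not depend on $r$, since $a_r\ge a$. Hence
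\begin{equation}\label{tail}
\int_n^\infty|t_r-t_a|\dd r\le\frac C{g_\eps(n)}\qquad\text{for }n\ge n_0 .
\end{equation}
For $n_0\le r<R$ we have
\[
F'(u_{a_r}(T))-F'(u_a(T))=\frac{\eta_\eps+\eps-x_0}{T-t_r}-\frac{\eta_\eps-x_0}{T-t_a}=\frac\eps{T-t_r}+O(|t_r-t_a|).
\]
Let $\Theta\in C^1(\R)$. Cauchy's mean value theorem, \eqref{thin}, \eqref{tail} and $\eps R\to\mu\phi_z$ give
\[
\lim_{n\to\infty}\limsup_{\eps\to0}\Big|\int_n^\infty\big(\Theta(u_{a_r}(T))-\Theta(u_a(T))\big)\dd r-\mu\,\Theta'(\bar z)\,k\Big|=0 .
\]
With $\Theta(v)=v$ and $\Theta=F$ we get $P_\eps(T)\to P(T)+\mu k$ and $H_\eps(T)\to H(T)+\mu F'(\bar z)k$. By~\eqref{e-eta} the first limit equals $-\mu\phi_x$. By Step~3 the second equals $H(t)$ for every $t\in(0,t_0)$.

Finally, when $\mu>0$ we replace $b_r,Q,\lambda,\mu$ by $b_{\mu r},Q/\mu,\lambda/\mu,1$. This preserves (i) and (ii) and divides $q,M,P,H$ by $\mu$, which gives (iii) and (iv).
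\end{proof}

\begin{corollary}\label{cor-shock}
In Theorem~\ref{th-main}, suppose that $\bar\eta\notin\partial\omega$ and that the crest meets $\omega$. Then, for any $\alpha$ and $c$, the optimal state has a shock at the optimal point: $\bar u(\bar\eta+,T)<\bar u(\bar\eta-,T)$. If $\bar\eta\in\omega$, the norm constraint is active and $\bar\xi$ is unbounded.
\end{corollary}

\begin{proof}
If there is no shock, then $u_{b_r}(T)=\bar z$ for all $r$, and $b_r=\gamma$ by Step~2. This contradicts (iii) if $\bar\eta\in\omega$. Otherwise it gives $H\equiv0$, which contradicts (iv) because $F'(\bar z)k\ne0$. The last assertion follows from (i) and (iii).
\end{proof}

In the computations of~\cite{CKP}, the norm constraint is taken inactive and shocks are meant to be avoided through the choice of $\alpha$. Corollary~\ref{cor-shock} shows that, in the scalar model with $\bar\eta\in\omega$ and $\phi_z\neq0$, neither is possible.

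\section{Application to the Burgers equation}\label{sec-burgers}

In this section $F(u)=u^2/2$, $u_0=0$, $\omega=\R$ and $\phi(x,z)=z$. We write $\tau=T-t$.

\subsection{Solution of the optimality system}\label{sec-constr}

Given $\lambda>0$, let $\ell(s)=\frac\alpha2s^2+\lambda|s|^p$. Define $\sigma>0$ and $\gamma$ by
\[
\ell(\sigma(t))=\frac2{\tau^2},\qquad\ddot\gamma=\sigma-\frac{\ell(\sigma)}{\ell'(\sigma)}=\sigma-\frac\tau2\dot\sigma,\qquad\gamma(0)=\dot\gamma(0)=0 .
\]
With $Q=\ell'(\sigma)$, this is the crest equation. Note that $0<\ddot\gamma<\sigma\le(2/\lambda)^{1/p}\tau^{-2/p}$, which is integrable. Put $\sigma_0=\sigma(0)$ and $\bar\eta=\sigma_0T^2/2$. For $s\ge0$ consider the parabolas
\[
y_s(t)=\bar\eta-v(s)\tau+\frac s2\tau^2,\qquad v(0)=0,\quad v'(s)=\begin{cases}T&\text{if }s<\sigma_0,\\(2\ell(s))^{-1/2}&\text{if }s>\sigma_0.\end{cases}
\]
Since $v'(\sigma(t))=\tau/2$, differentiation shows that
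\[
\gamma+\tau\dot\gamma+\frac{\tau^2}2\sigma=\bar\eta,\qquad v(\sigma)=\dot\gamma+\tau\sigma .
\]
So $y_{\sigma(t)}$ is tangent to $\gamma$ at time $t$, and $\gamma(T)=\bar\eta$. Moreover
\begin{equation}\label{height}
\bar z:=\dot\gamma(T)=T\sigma_0+\int_{\sigma_0}^\infty\frac{\mathrm ds}{\sqrt{2\ell(s)}} .
\end{equation}

For $s<\sigma(t)$ we have $\partial_sy_s(t)=-\tau(v'(s)-\tau/2)<0$. Hence $s\mapsto y_s(t)$ maps $[0,\sigma(t)]$ bijectively onto $[\gamma(t),\bar\eta]$. On this interval we set
\[
\bar\xi(y_s(t),t)=s,\qquad\bar u(y_s(t),t)=\dot y_s(t),
\]
and elsewhere we set $\bar\xi=0$. The region $0<x<\gamma(t)$ is covered once by the forward tangents of $\gamma$, and on each of them we let $\bar u$ be its slope. We put $\bar u=0$ for $x\le0$ and for $x\ge\bar\eta$.

The function $\bar u$ is bounded, and continuous for $t<T$. It is a classical solution away from the four curves $0$, $\gamma$, $y_{\sigma_0}$ and $\bar\eta$. It therefore satisfies the entropy inequalities as equalities, and it is the state for $\bar\xi$. At time $T$ it jumps from $\bar z$ to $0$ at $\bar\eta$.

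Let $b_r$ follow $\gamma$ while $Q\le r$ and $y_{g(r)}$ while $Q>r$, where $g=(\ell')^{-1}$. Then $q=\ell'(\bar\xi)$. Put $w_r=b_r-\gamma$ and $M_n=\int_0^nw_r\dd r$, for $n>Q(0)$. We have
\[
M_n(0)=\frac{T^2}2\ell(\sigma_0)=1,\qquad\dot M_n(0)=0,\qquad M_n(T)=0,\qquad
\ddot M_n=\int_0^{\min(n,Q)}\Big(g(r)-\frac{\ell^*(Q)}Q\Big)\dd r .
\]
The last integral is zero while $Q\le n$ and negative afterwards. Thus $\int q\dd x=1$ for $t<T$, and the functions $-\dot M_n$ are probability densities which concentrate at $T$ as $n\to\infty$.

\subsection{Optimality}

\begin{theorem}\label{th-burgers}
Let $F(u)=u^2/2$, $u_0=0$, $\omega=\R$, $\phi=z$ and $p>2$. There is $\lambda>0$ such that
\begin{equation}\label{budget}
\frac{T^3\sigma_0^{p+1}}{3(p+1)}+\frac1{12}\int_{\sigma_0}^\infty s^p\Big(\frac2{\ell(s)}\Big)^{3/2}\dd s=c .
\end{equation}
For this $\lambda$, the solutions of $(\mathcal P_0)$ are exactly the translates in space of $(\bar\xi,\bar\eta,\bar z)$. The optimal height is given by~\eqref{height}.
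\end{theorem}

\begin{proof}
The change of variables $x=y_s(t)$ shows that the left-hand side of~\eqref{budget} is $\|\bar\xi\|_p^p$. It is continuous in $\lambda$, and it tends to $\infty$ as $\lambda\to0$ by Fatou's lemma. It tends to $0$ as $\lambda\to\infty$, because $\lambda p\bar\xi^p\le\sigma q$ and $\int q\dd x=1$. So~\eqref{budget} has a solution.

Integrating the state equation between $\gamma$ and $b_r$ gives
\begin{equation}\label{lens}
\int_0^T\Big(\dot\gamma\dot w_r+\frac12\dot w_r^2+\int_\gamma^{b_r}\bar\xi\dd x\Big)\dd t=0 .
\end{equation}
Let $(\xi,\eta,z)$ be admissible. Applying Lemma~\ref{lem-char}(a) with $x_n\uparrow\eta$, we find a characteristic $\tilde\gamma\in\M(\eta)$ of $\xi$ whose final velocity is $u(\eta-,T)\ge z$. Put $d=\tilde\gamma-\gamma$ and $\tilde\xi(x,t)=\xi(x+d(t),t)$. By minimality and~\eqref{lens},
\begin{equation}\label{comp}
0\le A(\tilde\gamma+w_r)-A(\tilde\gamma)=\int_0^T\Big(\dot d\,\dot w_r+\int_\gamma^{b_r}(\tilde\xi-\bar\xi)\dd x\Big)\dd t .
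\end{equation}
Integrate over $r\in(0,n)$ and let $n\to\infty$. Since $q=\ell'(\bar\xi)\in L^{p'}$ and $\|\xi\|_p\le\|\bar\xi\|_p$, we get
\[
z-\bar z\le\dot d(T)\le\iint\ell'(\bar\xi)(\tilde\xi-\bar\xi)\le\iint\big(\ell(\xi)-\ell(\bar\xi)\big)\le\frac\alpha2\big(\|\xi\|_2^2-\|\bar\xi\|_2^2\big).
\]
This proves optimality.

In case of equality, $\tilde\xi=\bar\xi$ by strict convexity, and~\eqref{comp} is an equality for a.e.\ $r$. Choose such an $r<Q(0)$. Then $\tilde\gamma+w_r=b_r+d$ is a characteristic. For $t<T$, the control $\xi$ is continuous near it and equals $g(r)=\ddot b_r$ on it. By Lemma~\ref{lem-char}(c), $\dot d$ is constant. Now~\eqref{comp} reads $\dot d\,w_r(0)=0$ with $w_r(0)>0$, so $d$ is constant.
\end{proof}

\begin{remark}
The construction and the comparison remain valid for $\alpha=0$. Then $\bar z=\frac{p-1}{p-2}T\sigma_0$ and $\|\bar\xi\|_p^p=\frac{(p-1)T^3\sigma_0^{p+1}}{2(p+1)(p-2)}$. Eliminating $\sigma_0$ and using~\eqref{refl}, we obtain the following sharp inequality for the inviscid Burgers equation starting from rest:
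\[
\|u(\cdot,T)\|_\infty^{p+1}\le2(p+1)\Big(\frac{p-1}{p-2}\Big)^pT^{p-2}\|\xi\|_p^p .
\]
\end{remark}

\subsection{The exponent $p=2$}

\begin{proposition}\label{prop-p2}
In the setting of this section with $p=2$, the supremum in $(\mathcal P_\kappa)$ tends to $+\infty$ as $\kappa\to0$, even if it is restricted to bounded controls with compact support.
\end{proposition}

\begin{proof}
Use the construction of section~\ref{sec-constr} on $[0,T-\delta]$ with $\ell(s)=2s^2/\Lambda^2$, where $\Lambda>0$. Then $\sigma=\Lambda/\tau$ and $\ddot\gamma=\Lambda/(2\tau)$, and $\int q\dd x=1$ gives $\int\bar\xi\dd x=\Lambda^2/4$. Hence
\[
\int_0^{T-\delta}\!\!\int\bar\xi^2\dd x\dd t\le\frac{\Lambda^3}4\log\frac T\delta,\qquad\dot\gamma(T-\delta)=\frac\Lambda2\log\frac T\delta .
\]
Choose $\delta$ with $\Lambda^3\log(T/\delta)=4c$, and delay the control by $\delta$. It is admissible, bounded and compactly supported, and it produces the height $2c/\Lambda^2$ at time $T$. Proposition~\ref{prop-state}(ii) applies to this fixed control, with any exponent larger than $2$ and a suitable norm bound. It gives $\liminf V_\kappa\ge2c/\Lambda^2-\alpha c/2$. Now let $\Lambda\to0$.
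\end{proof}

\section{Conclusion}\label{sec-conc}

For uniformly convex scalar laws on the line and $p>2$, the optimality conditions of~\cite{CKP} have an inviscid counterpart which requires no assumption on the shocks of the optimal state. Within this class, three cases are not fully described. If $\bar\eta\in\partial\omega$, we obtain only (i) and (ii), possibly with $\mu=0$. If the crest avoids $\omega$, we give no condition for $\eta$. The case $\phi_z=0$ is not treated. The conditions were derived directly at $\kappa=0$, and the convergence of the viscous adjoint states is not claimed. The extension to systems remains open, since our arguments rely on the variational representation of scalar entropy solutions.

\appendix
\section{Analysis of the state equation}

\subsection{Proof of Proposition~\ref{prop-state}}\label{app-est}

In Steps 1 and 2 we assume that $\kappa>0$ and that $u_0,\xi$ are smooth with compact support. There is then a bounded classical solution. For a $C^1$ function $w(t)$ set
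\[
D_w(x,t)=\int_x^{x+w(t)}u(y,t)\dd y,\qquad\mathcal L=\partial_t+F'(u)\partial_x-\kappa\partial_x^2 .
\]
With $d=u(x+w,t)-u(x,t)$, the equation and $F''\ge m$ give
\begin{equation}\label{Dw}
\mathcal LD_w=(u+d)\dot w-\big(F(u+d)-F(u)-F'(u)d\big)+\int_x^{x+w}\xi\dd y\le u\dot w+\frac{\dot w^2}{2m}+|w|^{1/p'}\|\xi(t)\|_p .
\end{equation}
We combine such functions so that the terms $u\dot w$ cancel.

\emph{Step 1: the bound on $u$.} Fix $t_1\in(0,T]$. For $t<t_1$ put $h=(t_1-t)^{p/2}$ and $w_r=3h(1-rh)_+^2$, so that $\int_0^\infty w_r\dd r=1$. The function $Z=\int_0^\infty D_{w_r}\dd r$ is an average of $u(\cdot,t)$ over $[x,x+3h]$. By~\eqref{Dw},
\[
\mathcal LZ\le C\frac{\dot h^2}h+Ch^{-1/p}\|\xi(t)\|_p\le C(t_1-t)^{p/2-2}+C(t_1-t)^{-1/2}\|\xi(t)\|_p .
\]
Since $p>2$, the time integral of the right-hand side is at most $C(1+\|\xi\|_p)$. The maximum principle gives $u(\cdot,t_1)\le K_0+C(1+\|\xi\|_p)$. The lower bound follows from~\eqref{refl}.

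\emph{Step 2: the one-sided bound.} Let $0<h\le1$ and $\tau=th^{1-\theta}$. Let $w$ increase linearly from $0$ at time $t-\tau$ to $h$ at time $t$. The maximum principle for $D_w+D_{-w}$ gives, at time $t$,
\[
\int_x^{x+h}u\dd y-\int_{x-h}^xu\dd y\le\frac{h^2}{m\tau}+(h\tau)^{1/p'}\|\xi\|_p\le\frac Ct\,h^{1+\theta},
\]
because $(2-\theta)/p'=1+\theta$. So the average of $u$ over $[x,x+2h]$ exceeds its average over $[x,x+h]$ by at most $Ch^\theta/t$. Summing over dyadic scales, and arguing symmetrically on the left, we find
\begin{equation}\label{sand}
\frac1h\int_x^{x+h}u\dd y-\frac Cth^\theta\le u(x\pm,t)\le\frac1h\int_{x-h}^xu\dd y+\frac Cth^\theta .
\end{equation}
The left inequality at $x$ and the right one at $x+h$ give~\eqref{holder} for $y-x\le1$. Step~1 covers larger distances. Conversely, a bounded function satisfying~\eqref{holder} has one-sided limits, satisfies~\eqref{sand}, and is continuous outside a countable set.

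\emph{Step 3: passage to the limit.} Let $u_n$ be solutions satisfying~\eqref{holder}, with data converging as in (ii). By the equation, the functions $t\mapsto\int u_n\varphi\dd x$ are equicontinuous for each $\varphi\in C_c^\infty(\R)$. Along a subsequence, $u_n(\cdot,t)$ therefore converges weakly-$*$ for every $t$ to a function $u(\cdot,t)$, which satisfies~\eqref{holder}. In~\eqref{sand} for $u_n$ at $x_n$, let $n\to\infty$ and then $h\to0$. This gives the inequalities in (ii), and hence $u_n\to u$ a.e. The entropy inequalities pass to the limit, including the term $S'(u_n)\xi_n$. So $u$ is a solution, and by uniqueness the whole sequence converges.

Applied to smooth approximations of the data with $\kappa_n>0$, this argument proves (i). Applied once more to general data, it proves (ii).\qed

\subsection{Proof of Lemma~\ref{lem-char}}\label{app-char}

The function $L$ is uniformly convex with bounded second derivative. The other terms of the action are bounded by $C(1+\|\gamma\|_\infty)$ and are continuous under uniform convergence. So minimizers exist, and they are bounded in $H^1$ when $x$ is bounded.

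For smooth data, it is classical that the value function $U$ is the viscosity solution of $U_t+F(U_x)=\int_0^x\xi\dd y$, see~\cite{CS}. This solution is the vanishing viscosity limit, so $U_x=u$. If $u_0$ converges boundedly in $L^1_{\rm loc}$ and $\xi$ converges in $L^p$, the actions converge uniformly on bounded subsets of $H^1$, and $U(\cdot,t)$ converges locally uniformly. With Proposition~\ref{prop-state}(ii), this extends $U_x=u$ to all data.

(a) Let $I$ be a time interval of length $\tau$, and let $e^2$ be the mean square oscillation of $\dot\gamma$ on $I$. The area between $\gamma$ and its chord over $I$ is at most $\tau^2e$. Comparison with the chord gives $\tau e^2\le C(\tau^2e)^{1/p'}$, that is, $e\le C\tau^\beta$. By Campanato's criterion the $C^\beta$ seminorm of $\dot\gamma$, and hence that of $u_\gamma$, is bounded.

Let $t>0$, let $h\in\R$ be small, and put $\tau=|h|^{1-\theta}$. Add to $\gamma$ the function which is zero before $t-\tau$ and varies linearly to $h$ at time $t$. Since $\gamma$ is minimizing on $[0,t]$,
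\[
U(\gamma(t)+h,t)-U(\gamma(t),t)\le\frac h\tau\int_{t-\tau}^tu_\gamma\dd s+C\frac{h^2}\tau+C(|h|\tau)^{1/p'}=h\,u_\gamma(t)+o(h).
\]
So $u(\gamma(t)+,t)\le u_\gamma(t)\le u(\gamma(t)-,t)$, and $|u_\gamma|\le K$. If $t<T$, follow a minimizer up to $(\gamma(t)+h,t)$ and then return linearly to $\gamma$ at time $t+\tau$. Comparing this curve with $\gamma$ gives the reverse inequality, and so $u(\gamma(t)\pm,t)=u_\gamma(t)$. The last assertion follows from the Arzel\`a--Ascoli theorem and the convergence of the actions.

(b) We have $A(\min(\gamma_1,\gamma_2))+A(\max(\gamma_1,\gamma_2))=A(\gamma_1)+A(\gamma_2)$, so both new curves are minimizing. The extreme elements are obtained by minimizing and maximizing $\int_0^T\gamma\dd t$ on the compact set $\M(x)$.

(c) Compare $\gamma$ with $\gamma\pm sw$, where $w\ge0$ is a test function in time, and let $s\downarrow0$. This gives
\[
\int\xi(\gamma-,t)\,w\dd t\le-\int u_\gamma\dot w\dd t\le\int\xi(\gamma+,t)\,w\dd t ,
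\]
which proves the first two assertions. At almost every time with $\gamma(t)\in\partial\omega$ we have $\dot\gamma=0$, that is, $u_\gamma=L'(0)$. The derivative of a Lipschitz function vanishes a.e.\ on a level set, which proves the last one.

(d) Extract a subsequence converging for every rational $r$, with limits $b_r$. The monotone function $r\mapsto\int_0^Tb_r\dd t$ has at most countably many jumps. At every other $r$, monotonicity and compactness force convergence. A second diagonal extraction handles the jump points.\qed

\begin{thebibliography}{99}
\bibitem{Ba} V. Barbu, \emph{Optimal Control of Variational Inequalities}, Pitman, 1984.
\bibitem{BJ} F. Bouchut and F. James, One-dimensional transport equations with discontinuous coefficients, \emph{Nonlinear Anal.} 32 (1998).
\bibitem{BU} J. Breitkopf and S. Ulbrich, A sensitivity calculus for optimal control of the generalized Riemann problem for hyperbolic systems of conservation laws, arXiv:2509.22076.
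\bibitem{BM} A. Bressan and A. Marson, A maximum principle for optimally controlled systems of conservation laws, \emph{Rend. Sem. Mat. Univ. Padova} 94 (1995).
\bibitem{BN} A. Bressan and K. T. Nguyen, Generic solutions to controlled balance laws, arXiv:2410.20032.
\bibitem{BS} A. Bressan and W. Shen, Optimality conditions for solutions to hyperbolic balance laws, \emph{Contemp. Math.} 426 (2007).
\bibitem{CC} P. Cannarsa and P. Cardaliaguet, Regularity results for eikonal-type equations with nonsmooth coefficients, arXiv:1103.4454.
\bibitem{CS} P. Cannarsa and C. Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, 2004.
\bibitem{CPZ} C. Castro, F. Palacios and E. Zuazua, Optimal control and vanishing viscosity for the Burgers equation, in \emph{Integral Methods in Science and Engineering}, vol.~2, Birkh\"auser, 2010.
\bibitem{CKP} S. Court, K. Kunisch and L. Pfeiffer, Optimal control problem for systems of conservation laws, with geometric parameter, and application to the Shallow-Water equations, arXiv:1801.07205. A later version appeared in \emph{Interfaces Free Bound.}; we use the numbering of the January 2018 preprint.
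\bibitem{Da} C. M. Dafermos, Continuous solutions for balance laws, \emph{Ric. Mat.} 55 (2006).
\bibitem{Dan} J. M. Danskin, \emph{The Theory of Max-Min}, Springer, 1967.
\bibitem{Kr} S. N. Kruzhkov, First order quasilinear equations in several independent variables, \emph{Math. USSR Sb.} 10 (1970).
\bibitem{Ol} O. A. Oleinik, Discontinuous solutions of non-linear differential equations, \emph{Uspekhi Mat. Nauk} 12 (1957).
\bibitem{Ul} S. Ulbrich, A sensitivity and adjoint calculus for discontinuous solutions of hyperbolic conservation laws with source terms, \emph{SIAM J. Control Optim.} 41 (2002).
\end{thebibliography}

\end{document}
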